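# Exact Block Error Probability and Optimal Measurement Matrices for Box-Constrained Reconstruction of Equiprobable Discrete-Valued Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the reconstruction of a vector of $L$ equally spaced symbols by box relaxation and by box-constrained sum of absolute values (Box-SOAV) optimization, with ties broken lexicographically. For equiprobable symbols, box relaxation has exactly the block error probability of a zero-forcing detector to which each symbol is revealed independently with probability $1/L$. This holds for every measurement matrix, problem size, and noise level. In white Gaussian noise, no choice of SOAV weights, convex loss, or decision thresholds between adjacent symbols does better. We then optimize the matrix under a total power constraint. For equiprobable symbols and measurement ratios $1-1/L<\Delta\le1$, we determine the sharp signal-to-noise ratio (SNR) threshold for exact recovery and the high-SNR exponent of the asymptotic symbol error rate, over all matrices and all such detectors. Random matrices with orthonormal rows attain both, and their threshold is $10\log_{10}L$ dB below that of i.i.d. Gaussian matrices. The converse rests on a non-asymptotic inequality for random column submatrices, which also gives the lower bound in the mean-square-error case of a conjecture of Haikin, Zamir, and coauthors. For nonuniform symbol distributions, we obtain converse bounds only.**

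***Index Terms*—Discrete-valued vector reconstruction, box relaxation, non-asymptotic analysis, measurement matrix design, frames**

## I. Introduction

Overloaded multiple-input multiple-output (MIMO) detection, multiuser detection, and faster-than-Nyquist (FTN) signaling all require a vector of discrete symbols to be recovered from fewer linear measurements than unknowns. Convex optimization makes this tractable. Box relaxation [1], [2] solves least squares over the convex hull of the alphabet. Sum of absolute values (SOAV) optimization [3] places an $\ell_1$ penalty at each symbol. Hayakawa and Hayashi [4] combined the two into Box-SOAV.

Precise analyses of these methods in noise have been asymptotic. For independent and identically distributed (i.i.d.) Gaussian matrices, the convex Gaussian min-max theorem (CGMT) gives the limiting symbol error rate (SER) of box relaxation [5] and of Box-SOAV [4]. Hu and Lu [6] obtained the exact recovery threshold and a Poisson limit law for binary symbols. Other work treats complex Gaussian channels [7], [8], dependent Gaussian entries [9], [10], rotationally invariant matrices [11], and nearly deterministic matrices with generic singular vectors [12].

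The analysis in [4] is used for design: it selects the weights and the quantizer. That work leaves three questions.

- The weights give a very small gain for equiprobable symbols [4, Example III.3]. Is there a reason that does not depend on the matrix?
- How does the method perform on a given finite matrix?
- The matrix can often be designed too, as a set of spreading sequences or a pulse shape. What is the best performance when the matrix, weights, and quantizer are chosen together?

We answer these questions for equiprobable symbols. The contributions are as follows.

- We prove a distributional identity for the error of Box-SOAV that holds for every matrix, noise vector, and symbol distribution (Theorem III.1).
- For equiprobable symbols, we deduce an exact formula for the block error probability of box relaxation. We also show that box relaxation minimizes this probability among all Box-SOAV detectors (Theorem III.2).
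- We prove an asymptotically sharp lower bound on the noise amplification of a random column submatrix of any matrix (Theorem III.3).
- For equiprobable symbols, we determine the optimal SNR threshold for exact recovery and the optimal high-SNR exponent of the SER, over all matrices of given total power (Theorem III.4).

Several earlier ideas are close to ours. Without noise, matrix-independent recovery probabilities follow from Wendel's symmetry argument [13] and the face counts of Donoho and Tanner [14]. The mechanism of Theorem III.1 is related to the partition theorem for complementary cones [15] and to the additivity of support measures of convex bodies [16]. Tight frames are known to maximize the sum capacity of synchronous multiuser channels [17].

Noise amplification under random column selection was studied by Haikin and Zamir [18]. They and their coauthors conjectured that frames whose random subframes have the MANOVA spectrum are asymptotically best, and proved bounds for low-order moments [19], [20]. We know of no earlier proof of the sharp mean-square-error bound for arbitrary frames. Our proof starts from the leave-one-out identities familiar from Tse and Hanly [21].

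Section II fixes the model. Section III states the results and gives examples. Sections IV and V contain the main proofs, and Section VI concludes.

We write $[N]=\{1,\dots,N\}$. The columns of $\boldsymbol A$ are $\boldsymbol a_1,\dots,\boldsymbol a_N$. For $\mathcal U\subset[N]$, $\boldsymbol A_{\mathcal U}$ is the corresponding column submatrix and $\boldsymbol G_{\mathcal U}=\boldsymbol A_{\mathcal U}^{\mathsf T}\boldsymbol A_{\mathcal U}$. The variable $H$ is standard Gaussian, with distribution function $P_H$. Logarithms are natural unless a base is shown. A *Haar matrix* consists of the first $M$ rows of a uniformly distributed $N\times N$ orthogonal matrix.

## II. Preliminaries

### A. Discrete-Valued Vector Reconstruction

The alphabet is $r_1<\dots<r_L$, where $L\ge2$ and $r_{\ell+1}-r_\ell=d$. The entries of $\boldsymbol x$ are independent, with $\Pr(x_n=r_\ell)=p_\ell$. We observe

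$$\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol v\in\mathbb R^M, \tag{1}$$

where $\boldsymbol v\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$ is independent of $\boldsymbol x$ and $\sigma>0$. The matrix $\boldsymbol A\in\mathbb R^{M\times N}$ is arbitrary. If it is random, it is independent of $(\boldsymbol x,\boldsymbol v)$. We put

$$\theta=\sum_{\ell=1}^{L-1}\min(p_\ell,p_{\ell+1})<1. \tag{2}$$

For equiprobable symbols, $\theta=1-1/L$.

### B. Box-SOAV Detectors

We consider the estimate

$$\hat{\boldsymbol x}=\arg\min_{\boldsymbol s}\Big\{\rho(\boldsymbol y-\boldsymbol A\boldsymbol s)+\sum_{n=1}^Nf_n(s_n)\Big\}. \tag{3}$$

Here $\rho:\mathbb R^M\to\mathbb R$ is convex. The penalty is $f_n(s)=\sum_\ell q_{n,\ell}|s-r_\ell|$ on $[r_1,r_L]$, with $q_{n,\ell}\ge0$, and $f_n=\infty$ elsewhere. If there are several minimizers, $\hat{\boldsymbol x}$ is the lexicographically smallest one.

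The $n$th quantizer has thresholds $\kappa_{n,\ell}\in(r_\ell,r_{\ell+1})$ for $1\le\ell<L$, with $\kappa_{n,0}=-\infty$ and $\kappa_{n,L}=\infty$. It maps $[\kappa_{n,\ell-1},\kappa_{n,\ell})$ to $r_\ell$.

A *detector* is a choice of loss, weights, and thresholds. It may depend on $\boldsymbol A$, $\sigma$, and the symbol distribution, but not on $\boldsymbol y$. Box-SOAV as defined in [4] uses $\rho=\frac12\|\cdot\|_2^2$ and parameters that do not depend on $n$. *Box relaxation* uses this loss, zero weights, and midpoint thresholds.

Let $\mathcal E\subset[N]$ be the set of wrongly decided symbols. We write

$$P_{\rm c}=\Pr(\mathcal E=\emptyset),\qquad \mathrm{SER}=\mathrm E|\mathcal E|/N.$$

### C. Zero Forcing on a Subset

Suppose that the symbols outside $\mathcal U$ are revealed. If $\boldsymbol A_{\mathcal U}$ has full column rank, zero forcing (ZF) estimates the remaining symbols with error

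$$\boldsymbol z^{\mathcal U}=\boldsymbol G_{\mathcal U}^{-1}\boldsymbol A_{\mathcal U}^{\mathsf T}\boldsymbol v\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol G_{\mathcal U}^{-1}).$$

We pad this vector with zeros when it is regarded as an element of $\mathbb R^N$. The success probability of ZF is

$$Z(\mathcal U)=\Pr\big(\|\boldsymbol z^{\mathcal U}\|_\infty<d/2\big). \tag{4}$$

We set $Z(\emptyset)=1$, and $Z(\mathcal U)=0$ if the columns of $\boldsymbol A_{\mathcal U}$ are dependent.

Throughout, $\mathcal T$ is a random subset of $[N]$, independent of $(\boldsymbol A,\boldsymbol v)$, that contains each index independently with probability $\theta$.

### D. Known Results

**Theorem II.1 (Anderson [22]).** Let $\boldsymbol z$ be a centered Gaussian vector and $K$ a convex set symmetric about the origin. Then $\Pr(\boldsymbol z\in K+\boldsymbol m)\le\Pr(\boldsymbol z\in K)$ for every $\boldsymbol m$. Consequently, $\Pr(\boldsymbol z\in K)$ does not increase when the covariance of $\boldsymbol z$ increases in the semidefinite order.

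**Theorem II.2 (Restricted invertibility, Spielman and Srivastava [23]).** Let $\boldsymbol\Gamma$ be a $k\times k$ positive definite matrix and $0<\delta<1$. There is a set $\mathcal W\subset[k]$ such that

$$|\mathcal W|\ge\Big\lfloor\delta^2\frac{\operatorname{tr}\boldsymbol\Gamma}{\|\boldsymbol\Gamma\|_2}\Big\rfloor,\qquad \boldsymbol\Gamma_{\mathcal W\mathcal W}\succeq(1-\delta)^2\frac{\operatorname{tr}\boldsymbol\Gamma}{k}\boldsymbol I.$$

## III. Main Results

### A. A Relabeling Identity

The true symbol determines both the penalty on a negative error and the penalty on a positive error. We separate these two roles. For a *left label* $i$ and a *right label* $j$ in $[L]$, define

$$\varphi_{n,i,j}(w)=\begin{cases}f_n(r_i+w)-f_n(r_i)&(w\le0)\\ f_n(r_j+w)-f_n(r_j)&(w\ge0),\end{cases} \tag{5}$$

$$I_{n,i,j}=[\kappa_{n,i-1}-r_i,\ \kappa_{n,j}-r_j). \tag{6}$$

We call $(i,j)$ *admissible* if $i\le j+1$. The function $f_n$ is convex and is affine between adjacent symbols. For an admissible pair, its left derivative at $r_i$ is therefore at most its right derivative at $r_j$, so $\varphi_{n,i,j}$ is convex.

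Given admissible pairs $(i_n,j_n)$, let $\tilde{\boldsymbol w}$ be the lexicographically smallest minimizer of

$$\rho(\boldsymbol v-\boldsymbol A\boldsymbol w)+\sum_{n=1}^N\varphi_{n,i_n,j_n}(w_n), \tag{7}$$

and let $\tilde{\mathcal E}=\{n:\tilde w_n\notin I_{n,i_n,j_n}\}$. If both labels equal the index of $x_n$ for every $n$, then $(\tilde{\boldsymbol w},\tilde{\mathcal E})=(\hat{\boldsymbol x}-\boldsymbol x,\mathcal E)$.

**Theorem III.1.** Fix $\boldsymbol A$, $\boldsymbol v$, and a detector. Let $(i_n,j_n)$, $n\in[N]$, be independent admissible pairs such that each of $i_n$ and $j_n$ has distribution $(p_1,\dots,p_L)$. Then $(\tilde{\boldsymbol w},\tilde{\mathcal E})$ has the same distribution as $(\hat{\boldsymbol x}-\boldsymbol x,\mathcal E)$.

*Proof:* See Section IV-A. ∎

For equiprobable symbols, we may take $i_n=j_n+1$ modulo $L$. With probability $1/L$, the pair is $(1,L)$, which forces $w_n=0$. Otherwise, the penalty is linear on $[-d,d]$. Near the origin, every coordinate is thus either known or unconstrained.

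### B. Exact Block Error Probability

**Theorem III.2.** Let $\boldsymbol A$ be any matrix and let $\sigma>0$.

1. For every symbol distribution and every detector, $P_{\rm c}\le\mathrm E[Z(\mathcal T)]$.
2. For equiprobable symbols, box relaxation satisfies
$$P_{\rm c}=\mathrm E[Z(\mathcal T)]=L^{-N}\sum_{\mathcal U\subset[N]}(L-1)^{|\mathcal U|}Z(\mathcal U). \tag{8}$$
It therefore maximizes $P_{\rm c}$ among all detectors.
3. In the setting of part 2, for every fixed $\boldsymbol v$ and every Borel set $D\subset(-d,d)^N$,
$$\Pr(\hat{\boldsymbol x}-\boldsymbol x\in D)=\Pr\big(\operatorname{rank}\boldsymbol A_{\mathcal T}=|\mathcal T|,\ \boldsymbol z^{\mathcal T}\in D\big). \tag{9}$$

*Proof:* See Section IV-B. ∎

The cube in (9) is twice as wide as the region of correct decisions, so (9) also describes outcomes that contain symbol errors. Part 2 shows that the small SER gain from nonzero weights in [4, Example III.3] has no counterpart in the block error probability, for any matrix.

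For invariant ensembles, (8) reduces to one-dimensional integrals.

**Corollary III.1.** Let $\boldsymbol A$ have rank $\min(M,N)$ almost surely, and let its distribution be invariant under right multiplication by orthogonal matrices. Let $B_k$ be the squared distance from $\boldsymbol a_k$ to the span of $\boldsymbol a_1,\dots,\boldsymbol a_{k-1}$. For equiprobable symbols, box relaxation satisfies

$$P_{\rm c}=\frac1{L^N}\Bigg\{1+\sum_{k=1}^{\min(M,N)}\binom Nk(L-1)^k\,\mathrm E\bigg[\Big(2P_H\Big(\frac{d\sqrt{B_k}}{2\sigma}\Big)-1\Big)^k\bigg]\Bigg\}. \tag{10}$$

For i.i.d. $\mathcal N(0,1/N)$ entries, $NB_k\sim\chi^2_{M-k+1}$. For a Haar matrix, $B_k\sim\mathrm{Beta}\big(\frac{M-k+1}2,\frac{N-M}2\big)$, with $B_k=1$ if $M=N$.

*Proof:* See Appendix A. ∎

### C. Noise Amplification of a Random Submatrix

Theorem III.2 reduces matrix design to a question about the random submatrix $\boldsymbol A_{\mathcal T}$. We impose the power constraint $\|\boldsymbol A\|_{\rm F}^2\le M$, which matches the normalization in [4]. The columns may have unequal norms.

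**Theorem III.3.** Let $M\le N$, $\|\boldsymbol A\|_{\rm F}^2\le M$, $0<\theta<1$, and $t>0$. Then

$$V_t=\frac1{\theta N}\,\mathrm E\operatorname{tr}(\boldsymbol G_{\mathcal T}+t\boldsymbol I)^{-1}$$

satisfies

$$V_t\Big(\frac MN-\theta+\theta tV_t\Big)\ge(1-tV_t)(1-\theta+\theta tV_t). \tag{11}$$

Suppose further that $\theta$ is fixed and $M/N\to\Delta>\theta$, and put

$$V^*=\frac{1-\theta}{\Delta-\theta}. \tag{12}$$

Then, for every $\varepsilon>0$, we have $\operatorname{tr}\boldsymbol G_{\mathcal T}^{-1}\ge(1-\varepsilon)V^*|\mathcal T|$ with probability tending to one, uniformly in $\boldsymbol A$. The trace is taken to be infinite if $\boldsymbol G_{\mathcal T}$ is singular.

*Proof:* See Section V-A. ∎

The constant $V^*$ is sharp. For a Haar matrix with $|\mathcal T|=k\sim\theta N$, each diagonal entry of $\boldsymbol G_{\mathcal T}^{-1}$ has mean $\mathrm E[1/B_k]=(N-k-1)/(M-k-1)\to V^*$. This is the MANOVA value whose optimality is conjectured in [18]–[20].

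### D. Optimal Measurement Matrices

**Theorem III.4.** Fix the alphabet and a symbol distribution with $\theta>0$. Let $M\le N$ and $M/N\to\Delta\in(\theta,1]$, and put

$$\gamma=\frac{d^2}{8\sigma^2V^*}. \tag{13}$$

1. *(Converse.)* Consider all matrices with $\|\boldsymbol A\|_{\rm F}^2\le M$ and all detectors.
   - (a) If $\sigma$ depends on $N$ and $\limsup\gamma/\log N<1$, then $\sup P_{\rm c}\to0$.
   - (b) For every $\varepsilon>0$ and every sufficiently small fixed $\sigma$, $\ \liminf_{N}\inf\mathrm{SER}\ge e^{-(1+\varepsilon)\gamma}$.
2. *(Achievability.)* Consider equiprobable symbols, a Haar matrix, and box relaxation.
   - (a) If $\liminf\gamma/\log N>1$, then $P_{\rm c}\to1$.
   - (b) For every $\varepsilon>0$ and every sufficiently small fixed $\sigma$, $\ \limsup_{N}\mathrm{SER}\le e^{-(1-\varepsilon)\gamma}$.

*Proof:* See Sections V-B and V-C. ∎

For equiprobable symbols, $1/V^*=L\Delta-L+1$. If the alphabet is centered, then $\mathrm{SNR}=\mathrm E[x_n^2]/\sigma^2=d^2(L^2-1)/(12\sigma^2)$. The least SNR for exact recovery, over all matrices and detectors, is therefore

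$$\mathrm{SNR}^*=(1+o(1))\,\frac{2(L^2-1)}{3(L\Delta-L+1)}\,\log N. \tag{14}$$

### E. Examples of the Analysis

**Example III.1 (The gain from matrix design).** For i.i.d. Gaussian entries and $k\sim\theta N$, we have $B_k\to\Delta-\theta$ in probability. By (10), the exact recovery threshold for equiprobable symbols is $d^2(\Delta-\theta)/(8\sigma^2)\sim\log N$. For $L=2$, this is the threshold of [6].

The corresponding SNR is $L$ times (14). Matrix design thus gains exactly $10\log_{10}L$ dB at every $\Delta\in(1-1/L,1]$. For binary symbols, the threshold falls from $4\log N/(2\Delta-1)$ to $2\log N/(2\Delta-1)$.

**Example III.2 (Complex-valued systems).** Consider equiprobable square quadrature amplitude modulation in circular white Gaussian noise, with detectors of the form (3) applied to the real and imaginary parts. This is an instance of (1) of size $2M\times2N$.

Theorems III.1 and III.2 require no independence among matrix entries. They therefore apply to complex, correlated, and linearly space-time coded channels. The converse in Theorem III.4 covers every complex matrix with $\|\boldsymbol A\|_{\rm F}^2\le M$. It is attained by using one real Haar matrix on both components.

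**Example III.3 (FTN signaling).** Orthonormal rows alone do not suffice. Let the rows of $\boldsymbol A$ be an orthonormal basis of the real $N$-periodic sinusoids with frequency at most a fixed $\omega\in(0,\pi)$. For equiprobable symbols, put

$$\alpha=\frac{2\log(1/\sin(\omega/2))}{\log(1/\theta)}>0.$$

If $\sigma^{-2}\le N^{\alpha-\varepsilon}$ for some $\varepsilon>0$, then $P_{\rm c}\to0$ for every detector (see Appendix B). This matrix has the same singular values as a Haar matrix, but exact recovery requires an SNR that grows at least polynomially in $N$.

## IV. Proofs of Theorems III.1 and III.2

For a convex objective $F$, we order the points where $F$ is finite by comparing $(F(\boldsymbol w),w_1,\dots,w_N)$ lexicographically. The *first point* in this order, if it exists, is the lexicographically smallest minimizer.

If $\boldsymbol w'$ precedes $\boldsymbol w$, then by convexity so does $(1-\lambda)\boldsymbol w+\lambda\boldsymbol w'$ for every $\lambda\in(0,1]$. A point that is first in one of its neighborhoods is therefore first globally. This gives the following principle.

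**Locality.** *If two convex objectives agree in a neighborhood of a point, then that point is first for one if and only if it is first for the other.*

### A. Proof of Theorem III.1

Fix $n$ and the labels of all other coordinates. Let $\psi$ be a bounded measurable function of $(\tilde{\boldsymbol w},\tilde{\mathcal E})$, and let $\Psi(i,j)$ be its value when coordinate $n$ has the admissible pair $(i,j)$. The domain of (7) is compact, so a first point exists. There are three cases.

*The first point has $w_n>0$.* The objectives for $(i,j)$ and $(j,j)$ agree on the open half-space $\{w_n>0\}$. By locality, this case occurs exactly when the first point for $(j,j)$ lies in that half-space, and the two first points then coincide. The left endpoint of $I_{n,i,j}$ is negative, so the error sets also coincide. Thus the occurrence of this case depends only on $j$, and in this case $\Psi(i,j)=\Psi(j,j)$.

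*The first point has $w_n<0$.* In the same way, the occurrence of this case depends only on $i$, and in this case $\Psi(i,j)=\Psi(i,i)$.

*The first point has $w_n=0$.* It is then the first point of the objective restricted to $\{w_n=0\}$. This restriction does not depend on $(i,j)$, and $n\notin\tilde{\mathcal E}$. Let $c$ be the value of $\psi$ for the restricted problem.

Put $\psi_+(j)=\Psi(j,j)-c$ if the first case occurs for $j$, and $\psi_+(j)=0$ otherwise. Define $\psi_-(i)$ from the second case in the same way. Exactly one case occurs for each admissible pair, so

$$\Psi(i,j)=c+\psi_-(i)+\psi_+(j). \tag{15}$$

The expectation of (15) depends only on the marginal distributions of $i$ and $j$. We may therefore replace $(i_n,j_n)$ by a pair of equal labels with the same marginals, without changing $\mathrm E[\psi]$. Doing so for $n=1,\dots,N$ proves the theorem. ∎

### B. Proof of Theorem III.2

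We first choose the joint distribution of the labels. For each $h\in(0,1)$, split $\{\ell:p_\ell>h\}$ into maximal runs of consecutive integers. For each run $\{a,\dots,b\}$, give weight $\mathrm dh$ to each of the pairs

$$(a,b),\ (a+1,a),\ (a+2,a+1),\ \dots,\ (b,b-1).$$

These pairs are admissible. Each member of the run occurs once as a left label and once as a right label. After integration over $h$, both marginals are therefore $(p_1,\dots,p_L)$, and the pair $(\ell+1,\ell)$ has probability $\min(p_\ell,p_{\ell+1})$.

We draw the labels from this distribution, independently across $n$ and independently of $\boldsymbol v$. By (2), we may identify

$$\mathcal T=\{n:i_n=j_n+1\}.$$

For $n\in\mathcal T$, both halves of (5) have the slope of $f_n$ on $[r_{j_n},r_{j_n+1}]$ near the origin. The penalty is thus linear on $[-d,d]$. Also, $I_{n,i_n,j_n}$ is an interval of length $d$ contained in $(-d,d)$.

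**Lemma IV.1.** Conditionally on the labels, every $\mathcal U\subset\mathcal T$ satisfies $\Pr(\tilde{\mathcal E}\cap\mathcal U=\emptyset)\le Z(\mathcal U)$.

*Proof:* For each $n\in\mathcal U$, replace the penalty in (7) by the linear function on $\mathbb R$ with which it agrees on $[-d,d]$. Call the resulting objective $F_{\boldsymbol v}$. If $\tilde{\mathcal E}\cap\mathcal U=\emptyset$, then $|\tilde w_n|<d$ for all $n\in\mathcal U$. By locality, $\tilde{\boldsymbol w}$ is then the first point of $F_{\boldsymbol v}$.

Suppose that $\boldsymbol A\boldsymbol c=\boldsymbol 0$ for some nonzero $\boldsymbol c$ supported on $\mathcal U$. Then $F_{\boldsymbol v}$ is affine along every line in direction $\boldsymbol c$ that meets its domain. Such a line has no first point, whether or not the slope is zero. The event is therefore impossible.

Otherwise, write $\boldsymbol v=\boldsymbol v_\perp+\boldsymbol A\boldsymbol z^{\mathcal U}$. The residual $\boldsymbol v_\perp$ is orthogonal to the range of $\boldsymbol A_{\mathcal U}$ and independent of $\boldsymbol z^{\mathcal U}$. Since the penalties on $\mathcal U$ are linear, the difference

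$$F_{\boldsymbol v}(\boldsymbol w)-F_{\boldsymbol v_\perp}(\boldsymbol w-\boldsymbol z^{\mathcal U})$$

is constant on the common domain. On the event in question, $F_{\boldsymbol v_\perp}$ thus has a first point $\boldsymbol m$, which depends only on $\boldsymbol v_\perp$, and $\tilde{\boldsymbol w}=\boldsymbol m+\boldsymbol z^{\mathcal U}$.

Given $\boldsymbol v_\perp$, the event confines $\boldsymbol z^{\mathcal U}$ to a fixed translate of a cube of side $d$. By Theorem II.1, its probability is at most $Z(\mathcal U)$. ∎

Part 1 follows from Theorem III.1 and the lemma with $\mathcal U=\mathcal T$.

Now take equiprobable symbols and box relaxation. Every $n\notin\mathcal T$ has labels $(1,L)$, so $\tilde w_n=0$. With $\mathcal U=\mathcal T$, the objective $F_{\boldsymbol v}$ is unconstrained least squares on the coordinates in $\mathcal T$. It has a first point exactly when $\boldsymbol A_{\mathcal T}$ has full column rank, and that point is $\boldsymbol z^{\mathcal T}$.

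The objectives $F_{\boldsymbol v}$ and (7) agree on $(-d,d)^N$. By locality, $\tilde{\boldsymbol w}$ lies in this cube if and only if $\boldsymbol z^{\mathcal T}$ exists and lies in it, and then the two are equal. Theorem III.1 gives part 3. Taking $D=[-d/2,d/2)^N$ and averaging over $\boldsymbol v$ gives part 2. ∎

## V. Proofs of Theorems III.3 and III.4

### A. Proof of Theorem III.3

By continuity, we may assume that $\boldsymbol\Sigma=\boldsymbol A\boldsymbol A^{\mathsf T}$ is invertible and that no column vanishes. Put

$$\boldsymbol R=t(t\boldsymbol I+\boldsymbol A_{\mathcal T}\boldsymbol A_{\mathcal T}^{\mathsf T})^{-1},\qquad\bar{\boldsymbol R}=\mathrm E\boldsymbol R,$$

so that $\boldsymbol 0\prec\bar{\boldsymbol R}\preceq\boldsymbol I$. Define $\boldsymbol R_n$ in the same way from $\mathcal T\setminus\{n\}$. It is independent of the event $n\in\mathcal T$. Let

$$s_n=\boldsymbol a_n^{\mathsf T}\boldsymbol R_n\boldsymbol a_n/t,\qquad \xi_n=\frac{s_n}{1+s_n}.$$

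For $n\in\mathcal T$, the Sherman–Morrison formula gives

$$\boldsymbol R=\boldsymbol R_n-\frac{\boldsymbol R_n\boldsymbol a_n\boldsymbol a_n^{\mathsf T}\boldsymbol R_n}{t(1+s_n)},\qquad\boldsymbol R\boldsymbol a_n=\frac{\boldsymbol R_n\boldsymbol a_n}{1+s_n}. \tag{16}$$

Since $\boldsymbol I-\boldsymbol R=t^{-1}\sum_{n\in\mathcal T}\boldsymbol R\boldsymbol a_n\boldsymbol a_n^{\mathsf T}$, it follows that

$$\boldsymbol I-\bar{\boldsymbol R}=\frac\theta t\sum_{n=1}^N\mathrm E\,\frac{\boldsymbol R_n\boldsymbol a_n\boldsymbol a_n^{\mathsf T}}{1+s_n}. \tag{17}$$

Let $\xi=N^{-1}\sum_n\mathrm E\xi_n\in(0,1)$. We have $\operatorname{tr}(\boldsymbol I-\boldsymbol R)=|\mathcal T|-t\operatorname{tr}(\boldsymbol G_{\mathcal T}+t\boldsymbol I)^{-1}$. Taking the trace of (17) therefore yields

$$\operatorname{tr}(\boldsymbol I-\bar{\boldsymbol R})=\theta N\xi,\qquad\xi=1-tV_t. \tag{18}$$

*Step 1: A test matrix.* Let $\boldsymbol\Theta$ be a deterministic $M\times M$ matrix. Put $\boldsymbol c_n=\boldsymbol\Theta\boldsymbol a_n$ and $\beta_n=\boldsymbol c_n^{\mathsf T}\boldsymbol R_n\boldsymbol a_n/t$. By (17),

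$$\operatorname{tr}\big(\boldsymbol\Theta^{\mathsf T}(\boldsymbol I-\bar{\boldsymbol R})\big)=\theta\sum_n\mathrm E\,\frac{\beta_n}{1+s_n}. \tag{19}$$

The Cauchy–Schwarz inequality gives $\boldsymbol c_n^{\mathsf T}\boldsymbol R_n\boldsymbol c_n/t\ge\beta_n^2/s_n$. Together with (16), this gives

$$\frac1t\operatorname{tr}(\bar{\boldsymbol R}\boldsymbol\Theta\boldsymbol\Sigma\boldsymbol\Theta^{\mathsf T})=\sum_n\mathrm E\Big[\frac{\boldsymbol c_n^{\mathsf T}\boldsymbol R_n\boldsymbol c_n}t-\frac{\theta\beta_n^2}{1+s_n}\Big]\ge\sum_n\mathrm E\,\frac{\beta_n^2(1-\theta\xi_n)}{s_n}. \tag{20}$$

Let $h(u)=u(1-u)/(1-\theta u)$. This function is concave on $[0,1]$, because $h''(u)=-2(1-\theta)/(1-\theta u)^3$. Also,

$$h(\xi_n)=\frac{s_n}{(1+s_n)^2(1-\theta\xi_n)}.$$

We apply the Cauchy–Schwarz inequality to (19), and then use (20) and Jensen's inequality:

$$\Big[\operatorname{tr}\big(\boldsymbol\Theta^{\mathsf T}(\boldsymbol I-\bar{\boldsymbol R})\big)\Big]^2\le\frac{\theta^2Nh(\xi)}t\operatorname{tr}(\bar{\boldsymbol R}\boldsymbol\Theta\boldsymbol\Sigma\boldsymbol\Theta^{\mathsf T}). \tag{21}$$

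*Step 2: Choice of the test matrix.* Take

$$\boldsymbol\Theta=\bar{\boldsymbol R}^{-1}(\boldsymbol I-\bar{\boldsymbol R})\boldsymbol\Sigma^{-1},\qquad \boldsymbol W=(\boldsymbol I-\bar{\boldsymbol R})\bar{\boldsymbol R}^{-1/2}.$$

Both traces in (21) then equal $K=\operatorname{tr}(\boldsymbol W\boldsymbol\Sigma^{-1}\boldsymbol W)$. Hence

$$tK\le\theta^2Nh(\xi). \tag{22}$$

In the other direction, $(\operatorname{tr}\boldsymbol W)^2\le K\operatorname{tr}\boldsymbol\Sigma\le KM$ by the Cauchy–Schwarz inequality. By (18), the mean eigenvalue of $\bar{\boldsymbol R}$ is $\bar r=1-\theta N\xi/M$. The function $(1-r)/\sqrt r$ is convex, so $\operatorname{tr}\boldsymbol W\ge M(1-\bar r)/\sqrt{\bar r}$. Therefore

$$K\ge\frac{M(1-\bar r)^2}{\bar r}=\frac{\theta^2N\xi^2}{M/N-\theta\xi}. \tag{23}$$

Combining (22) and (23) gives

$$t\xi(1-\theta\xi)\le(M/N-\theta\xi)(1-\xi).$$

Substituting $\xi=1-tV_t$ proves (11).

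*Step 3: The large system limit.* Fix $\delta\in(0,1/3)$. If $V_t<(1-\delta)V^*$ and $tV^*<1$, then (11) implies

$$(1-\delta)V^*(M/N-\theta+tV^*)\ge(1-tV^*)(1-\theta).$$

By (12), this fails for a sufficiently small $t=t(\delta,\theta,\Delta)$ and all large $N$. We fix such a $t$. Then $V_t\ge(1-\delta)V^*$ for every matrix satisfying the power constraint.

Let $g(\mathcal U)=\operatorname{tr}(\boldsymbol G_{\mathcal U}+t\boldsymbol I)^{-1}$. Eigenvalue interlacing gives

$$0\le g(\mathcal U\cup\{n\})-g(\mathcal U)\le1/t. \tag{24}$$

By the Efron–Stein inequality, $\operatorname{Var}g(\mathcal T)\le N/t^2$. Chebyshev's inequality now shows that

$$g(\mathcal T)\ge(1-2\delta)\theta NV^*,\qquad|\mathcal T|\le(1+\delta)\theta N \tag{25}$$

with probability $1-O(1/N)$, uniformly in $\boldsymbol A$. Since $\operatorname{tr}\boldsymbol G_{\mathcal T}^{-1}\ge g(\mathcal T)$ and $\delta$ is arbitrary, the last assertion follows. ∎

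### B. Converse Part of Theorem III.4

A large average error variance does not by itself rule out recovery, because the errors may be strongly correlated or confined to a few coordinates. The regularization by $t$ lets us exclude both possibilities.

**Lemma V.1.** For every $\eta\in(0,1)$, there is $c=c(\eta,\theta,\Delta)>0$ with the following property. With probability tending to one over $\mathcal T$, uniformly in $\boldsymbol A$, every $\mathcal U\subset\mathcal T$ with $|\mathcal T\setminus\mathcal U|\le cN$ satisfies, for all $\sigma>0$,

$$Z(\mathcal U)\le e^{-cN\zeta},\qquad \zeta=\Pr\Big(|H|\ge\sqrt{2\gamma/(1-\eta)}\Big). \tag{26}$$

*Proof:* Choose $\delta\in(0,1/3)$ so that $(1-\delta)^2(1-3\delta)/(1+\delta)\ge1-\eta$. Take $t$ from Step 3 above, and put

$$c=\tfrac12\delta^2t(1-3\delta)\theta V^*.$$

Assume (25). Since $c\le\delta t\theta V^*$, (24) gives $g(\mathcal U)\ge(1-3\delta)\theta NV^*$.

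Apply Theorem II.2 to $\boldsymbol\Gamma=(\boldsymbol G_{\mathcal U}+t\boldsymbol I)^{-1}$, whose spectral norm is at most $1/t$. For large $N$, we obtain $\mathcal W\subset\mathcal U$ with

$$|\mathcal W|\ge\lfloor2cN\rfloor\ge cN,\qquad\boldsymbol\Gamma_{\mathcal W\mathcal W}\succeq(1-\eta)V^*\boldsymbol I.$$

If $\boldsymbol G_{\mathcal U}$ is singular, then $Z(\mathcal U)=0$. Otherwise, $\boldsymbol G_{\mathcal U}^{-1}\succeq\boldsymbol\Gamma$, so the coordinates of $\boldsymbol z^{\mathcal U}$ in $\mathcal W$ have covariance at least $(1-\eta)\sigma^2V^*\boldsymbol I$. Theorem II.1 and (13) give $Z(\mathcal U)\le(1-\zeta)^{|\mathcal W|}$. ∎

For part 1(a), choose $\eta$ so that $\gamma\le(1-2\eta)\log N$ for large $N$. Then $N\zeta\to\infty$. Theorem III.2 and Lemma V.1 give $P_{\rm c}\le e^{-cN\zeta}+o(1)\to0$, uniformly over matrices and detectors.

For part 1(b), fix $\eta$ and put $\beta=\zeta^{1+\eta}$. For sufficiently small $\sigma$, we have $\beta\le c$ and $\beta\log(e/\beta)<c\zeta$.

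Use the labels of Section IV-B, and condition on labels for which the conclusion of Lemma V.1 holds. If $|\tilde{\mathcal E}|\le\beta N$, then $\tilde{\mathcal E}$ is disjoint from some $\mathcal U\subset\mathcal T$ with $|\mathcal T\setminus\mathcal U|\le\beta N$. There are at most $(e/\beta)^{\beta N}$ such sets. Lemmas IV.1 and V.1 give

$$\Pr\big(|\tilde{\mathcal E}|\le\beta N\mid\text{labels}\big)\le\exp\{N(\beta\log(e/\beta)-c\zeta)\}\to0.$$

By Theorem III.1, $\liminf_N\inf\mathrm{SER}\ge\beta$. As $\sigma\to0$, we have $-\log\beta\sim\gamma(1+\eta)/(1-\eta)$. Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

### C. Achievability Part of Theorem III.4

With probability tending to one, $k=|\mathcal T|$ satisfies $|k-\theta N|\le N^{2/3}$. We condition on such a $\mathcal T$, so that $k\le M$ for large $N$. Appendix A shows that, on its support,

$$\boldsymbol z^{\mathcal T}\overset{\rm d}{=}\sigma\boldsymbol h/\sqrt{B_k}, \tag{27}$$

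where $\boldsymbol h\sim\mathcal N(\boldsymbol 0,\boldsymbol I_k)$ is independent of $B_k$. The beta variable $B_k$ has mean $(M-k+1)/(N-k+1)$ and variance $O(1/N)$. It therefore converges in probability to $1/V^*$.

Given $B_k$, the probability that the right side of (27) leaves the cube $(-d/2,d/2)^k$ is at most $N\exp\{-d^2B_k/(8\sigma^2)\}$. This bound tends to zero in probability under the assumption of part 2(a). That part follows from (8).

For part 2(b), we also need a bound on the conditioning of $\boldsymbol A_{\mathcal T}$. This matrix is distributed as $\boldsymbol X_1(\boldsymbol X^{\mathsf T}\boldsymbol X)^{-1/2}$, where $\boldsymbol X$ is an $N\times k$ standard Gaussian matrix and $\boldsymbol X_1$ consists of its first $M$ rows. For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [24]. Hence, with probability tending to one,

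$$\lambda\boldsymbol I\preceq\boldsymbol G_{\mathcal T}\preceq\boldsymbol I,\qquad\lambda=\frac12\Big(\frac{\sqrt\Delta-\sqrt\theta}{1+\sqrt\theta}\Big)^2. \tag{28}$$

Write $\boldsymbol z=\boldsymbol z^{\mathcal T}$. With the labels of Section IV-B, $\tilde{\boldsymbol w}$ vanishes outside $\mathcal T$. On $\mathcal T$, it minimizes $\|\boldsymbol A_{\mathcal T}(\boldsymbol w-\boldsymbol z)\|_2^2$ over a box that contains $[-d,d]^{\mathcal T}$. We compare it with the vector obtained by clipping $\boldsymbol z$ to $[-d,d]^{\mathcal T}$. On the event (28), this gives

$$\|\tilde{\boldsymbol w}-\boldsymbol z\|_2^2\le\lambda^{-1}\sum_{n\in\mathcal T}(|z_n|-d)_+^2.$$

Fix $\eta\in(0,1)$. An error at $n$ requires $|z_n|\ge(1-\eta)d/2$ or $|\tilde w_n-z_n|\ge\eta d/2$. Thus

$$|\tilde{\mathcal E}|\le\big|\{n:|z_n|\ge(1-\eta)d/2\}\big|+\frac4{\lambda\eta^2d^2}\sum_{n\in\mathcal T}(|z_n|-d)_+^2. \tag{29}$$

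Put $\tau^2=\sigma^2V^*$. By (27) and the law of large numbers, the right side of (29), divided by $k$, converges in probability to

$$\Pr\big(|\tau H|\ge(1-\eta)d/2\big)+\frac{4\,\mathrm E(|\tau H|-d)_+^2}{\lambda\eta^2d^2}\le e^{-(1-\eta)^2\gamma}+\frac{4\tau^2e^{-4\gamma}}{\lambda\eta^2d^2}.$$

Since $|\tilde{\mathcal E}|/N\le1$, Theorem III.1 shows that the last expression bounds $\limsup_N\mathrm{SER}$. Choosing $\eta$ with $(1-\eta)^2>1-\varepsilon$, and then taking $\sigma$ small, proves part 2(b). ∎

## VI. Conclusion

The error distribution of Box-SOAV depends on the left and right halves of each penalty only through their separate distributions. For equiprobable symbols, this reduces the block error probability of box relaxation to that of ZF on a random subset of the columns, for every matrix and size. Combined with a sharp bound on noise amplification, it determines the best exact recovery threshold and the best high-SNR SER exponent over all matrices of given power and all Box-SOAV detectors.

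Three questions remain open here. For nonuniform distributions, our converse is not claimed to be tight. At a fixed SNR, we have not determined the optimal SER itself. Finally, the identity uses the fact that the penalty is affine between adjacent symbols, so the converse does not cover penalties with curvature, such as ridge regularization.

## Appendix A: Proof of Corollary III.1

Fix $\mathcal T$ with $1\le k=|\mathcal T|\le\min(M,N)$. By invariance, $\boldsymbol A_{\mathcal T}$ has full column rank almost surely. Also, $\boldsymbol A_{\mathcal T}\boldsymbol O$ has the same distribution as $\boldsymbol A_{\mathcal T}$ for every orthogonal $k\times k$ matrix $\boldsymbol O$. The distribution of $\boldsymbol z^{\mathcal T}\in\mathbb R^k$, averaged over $\boldsymbol A$, is therefore spherically symmetric.

The last diagonal entry of $\boldsymbol G_{\mathcal T}^{-1}$ is distributed as $1/B_k$. Hence the last coordinate of $\boldsymbol z^{\mathcal T}$ is distributed as $\sigma H/\sqrt{B_k}$, with $H$ independent of $B_k$. A spherically symmetric distribution is determined by the distribution of one coordinate, as its characteristic function shows. This proves (27) for every ensemble in the corollary. Substitution into (8) gives (10).

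For Gaussian entries, projecting $\boldsymbol a_k$ onto the orthogonal complement of $k-1$ independent columns gives $NB_k\sim\chi^2_{M-k+1}$.

For a Haar matrix with row space $\mathcal V$, $B_k$ is the squared length of the projection of the coordinate vector $\boldsymbol e_k$ onto $\mathcal V\cap\{\boldsymbol e_1,\dots,\boldsymbol e_{k-1}\}^\perp$. This is a uniformly distributed subspace of dimension $M-k+1$ in a space of dimension $N-k+1$, which gives the stated beta distribution. ∎

## Appendix B: Proof of the Claim in Example III.3

Fix $\eta\in(0,1)$ with $\eta\alpha<\varepsilon$, and let $m=\lfloor(1-\eta)\log N/\log(1/\theta)\rfloor$. Each of $\lfloor N/(m+1)\rfloor$ disjoint windows of $m+1$ consecutive indices lies in $\mathcal T$ independently, with probability $\theta^{m+1}\ge\theta N^{-(1-\eta)}$. With probability tending to one, some window does.

On that window, let $\boldsymbol c$ have the entries $(-1)^j\binom mj$, $0\le j\le m$, and let it vanish elsewhere. Then $\|\boldsymbol c\|_\infty\ge2^m/(m+1)$. Its Fourier transform at frequency $\nu$ has modulus $|2\sin(\nu/2)|^m$, so Parseval's identity gives $\|\boldsymbol A\boldsymbol c\|_2\le(2\sin(\omega/2))^m$.

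Some column of $\boldsymbol A_{\mathcal T}$ is therefore within distance $b=(m+1)\sin^m(\omega/2)$ of the span of the others. Either the columns are dependent, or the corresponding ZF error has standard deviation at least $\sigma/b$. In both cases,

$$Z(\mathcal T)\le\frac{db}{\sigma\sqrt{2\pi}}\le N^{(\eta\alpha-\varepsilon)/2+o(1)}\to0.$$

Part 1 of Theorem III.2 gives $P_{\rm c}\to0$. ∎
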